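# When do optimal tests exist following sequential experiments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequential experiments admit an asymptotically uniformly most powerful (UMP) test for a scalar effect in the presence of nuisance parameters. The number of treatments is arbitrary, and both sampling and stopping may be fully adaptive. The main theorem shows that such a test can exist, even at a single level, only if the least favorable direction computed from the final information matrix is non-random. For multi-armed experiments, this means that the arms under comparison end up sampled in fixed proportions. UMP tests exist at every level if and only if, in addition, the efficient score is stopped at a non-increasing boundary. They exist at every level on both sides of the null if and only if the design is stable in the direction of the effect. Stability, the usual sufficient condition for efficient inference after adaptive sampling, is therefore also necessary. We also characterize the symmetric stopping rules that admit UMP unbiased two-sided tests. Among group sequential designs, the O'Brien–Fleming boundary is exactly the borderline case.

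## 1. Introduction

In a randomized trial of fixed size, the one-sided Wald test is asymptotically most powerful whatever the size of the treatment effect and whatever the nuisance parameters. The researcher does not have to decide which alternatives matter most. After a sequential experiment this may no longer be so, and a number of competing tests are in use.

Adusumilli (2023) reduces the comparison of such tests to a Gaussian limit experiment and obtains two positive results under the usual size constraint. If sampling proportions are fixed and stopping depends only on the efficient score, then for each effect size there is a test that is best for all values of the nuisance parameters. If the stopping boundaries are horizontal, there is a best unbiased test. That paper obtains no comparable result under adaptive sampling, and leaves the treatment of nuisance parameters in that case open.

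This paper asks for necessary and sufficient conditions. Let $Q$ be the random information matrix of the limit experiment, and let $a^\intercal h$ be the effect of interest. Our main result, Theorem 1, characterizes UMP tests at any given level. Its central assertion is that the direction of the vector $Q^{-1}a$ must be non-random. This remains necessary if we allow a different test for each effect size. Requiring optimality at every level gives the following classification.

| Requirement at every level | Necessary and sufficient condition |
|---|---|
| A best test for each effect size | The direction of $Q^{-1}a$ is fixed, and the null law of the efficient score and information is free of nuisance parameters |
| A UMP test against positive effects | In addition, the efficient score is stopped at a non-increasing boundary |
| UMP tests on both sides of the null | $Q^{-1}a$ is non-random |

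The first row shows that the restriction imposed by Adusumilli (2023) cannot be relaxed. The second identifies a class of sequential designs for which an optimal test is available. The third is a converse to the theory of stable designs.

We impose no smoothness on the algorithm and do not assume that the sufficient statistics have a density. The difficulty is that the least favorable distribution for the composite null is then unknown. We locate its support by examining outcomes that are typical for distant nuisance parameters. This implies that an optimal test must be a linear score test at every point of the null simultaneously. A fixed point argument then shows that all these scores have the same direction.

We then turn to unbiased tests. For the usual two-armed bandit experiments, a one-sided UMP unbiased test exists only if a UMP test does. For symmetric stopping rules, two-sided UMP unbiased tests exist at every level if and only if the continuation interval never widens.

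### 1.1. Related literature

Our limit experiment includes those of Adusumilli (2023), whose analysis of batched designs builds on Hirano and Porter (2023). Zhang, Janson and Murphy (2020) and Hadad et al. (2021) construct valid tests by reweighting the data. Optimal tests are known within several restricted classes: conditional tests (Chen and Andrews, 2026), tests with a prescribed spending of size (Tarima and Flournoy, 2021; Adusumilli, 2023), and invariant tests for two arms (van den Akker, Werker and Zhou, 2025). The last of these papers notes that its point-optimal invariant test differs from the $t$-test when the information is random. Theorem 1 compares all level-$\alpha$ tests.

Lai and Wei (1982) show that stability of the information matrix yields asymptotic normality, and Khamaru and Zhang (2024) verify stability for the UCB algorithm. Shen et al. (2026) establish efficiency under a weaker, target-specific condition that they call directional stability. Non-randomness of $Q^{-1}a$ is the counterpart of that condition in our setting. These papers prove sufficiency, while we prove necessity.

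Without nuisance parameters, the connection between UMP tests and monotone likelihood ratios is classical (Pfanzagl, 1962), as is the view of curvature as the obstruction (Efron, 1975). We use the duality theory of Lehmann (1952) and Krafft and Witting (1967); see Elliott, Müller and Watson (2015) for its numerical use. The idea of constraining a test through distant parameter values goes back at least to Birnbaum (1955). Lemma 3 below is in the spirit of the uniqueness argument of Loynes (1970).

### 1.2. Examples

*Boundary designs.* Two treatments are sampled in fixed proportions until the cumulated difference in outcomes reaches a boundary. Horizontal boundaries arise under costly sampling, and converging lines in the procedure of Anderson (1960).

*Group sequential trials.* The boundary is checked at finitely many times. On the scale of the score, the boundary of O'Brien and Fleming (1979) is constant, while that of Pocock (1977) grows like $\sqrt t$.

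*Bandit experiments.* Sampling proportions respond to past outcomes, as under Thompson sampling. The effect of interest is one mean or a difference of means, and the remaining means are nuisance parameters.

## 2. Optimal tests in general sequential experiments

### 2.1. Setup and assumptions

Let $P_{n,h}$ denote the law of the data under the local parameter $h\in\mathbb R^d$. Let $x_n$ and $Q_n$ be the normalized score and information accumulated by the end of the experiment.

**Assumption 1.** (i) For each $h$,
$$\ln\frac{dP_{n,h}}{dP_{n,0}}=h^\intercal x_n-\tfrac12h^\intercal Q_nh+o_{P_{n,0}}(1).$$
Under $P_{n,0}$, $(Q_n,x_n)$ converges in distribution to a pair $(Q,x)$ with law $\mathbb P_0$. The matrix $Q$ is positive definite, and $L_h:=\exp(h^\intercal x-\frac12h^\intercal Qh)$ has mean one for every $h$.

(ii) The pair $(x,Q)$ consists of the terminal value and the total quadratic variation of a continuous local martingale $X$ with $X_0=0$.

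The *limit experiment* consists of observing $(Q,x)$ under $d\mathbb P_h=L_h\,d\mathbb P_0$.

Assumption 1 covers the stopping-time and batched experiments of Adusumilli (2023). Along subsequences, it also covers fully adaptive multi-armed experiments with a bounded horizon in which each arm receives a non-negligible share. Indeed, the likelihood expansion in that paper is uniform in the sample size of each arm, so it can be evaluated at random sample sizes, and the martingale property of the scores passes to the limit. With one standardized parameter per arm, $Q=\operatorname{diag}(q_1,\dots,q_K)$, where $q_k$ is the normalized sample size of arm $k$. We allow non-diagonal $Q$ in order to include regression models with adaptively chosen regressors.

Fix $a\ne0$ and $\alpha\in(0,1)$. The effect of interest is $\delta=a^\intercal h$, and the null hypothesis is $\mathcal H_0=\{g:a^\intercal g=0\}$.

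**Assumption 2.** For each $c<\infty$, the laws of $(Q,Q^{-1})$ under $\{\mathbb P_h:|a^\intercal h|\le c\}$ are uniformly tight.

This holds whenever the horizon is bounded and a fixed first batch samples every arm. It also holds whenever the law of $Q$ depends on $h$ only through $\delta$.

Define the efficient information, the least favorable direction and the efficient score by
$$J=\frac1{a^\intercal Q^{-1}a},\qquad v=JQ^{-1}a,\qquad u=v^\intercal x .$$
The Wald statistic is $u/\sqrt J$. Since $a^\intercal v=1$ and $Qv=Ja$, we have $h-\delta v\in\mathcal H_0$ and
$$L_h=\ell_\delta(J,u)\,L_{h-\delta v},\qquad \ell_\delta(t,y):=\exp(\delta y-\delta^2t/2).\tag{2.1}$$

We say that the design has a *fixed direction* if $v$ is almost surely constant. For diagonal $Q$, this means that $q_i/q_j$ is constant for all arms $i,j$ with $a_i,a_j\neq0$. A *score design* is a design with a fixed direction in which $(J,u)$ has the same law under all $\mathbb P_g$, $g\in\mathcal H_0$.

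Suppose the direction is fixed. Under $\mathbb P_g$, $g\in\mathcal H_0$, the process $v^\intercal(X-\langle X\rangle g)$ is a continuous local martingale with terminal value $u$ and total quadratic variation $J$. By the Dambis–Dubins–Schwarz theorem,
$$(J,u)=(\tau,B_\tau)\tag{2.2}$$
for a Brownian motion $B$ and a stopping time $\tau$ in a filtration for $B$. By (2.1), $\ell_\delta(\tau,B_\tau)$ has mean one for every $\delta$.

### 2.2. Reduction to the limit experiment

A test $\varphi(Q,x)\in[0,1]$ has level $\alpha$ if $\mathbb E_g\varphi\le\alpha$ on $\mathcal H_0$, and is *similar* if equality holds throughout. A level-$\alpha$ test is *$\delta$-optimal* if it is most powerful against every $h$ with $a^\intercal h=\delta$. It is *UMP* if it is $\delta$-optimal for every $\delta>0$.

A sequence $\varphi_n$ is asymptotically level-$\alpha$ if $\limsup_n E_{n,g}\varphi_n\le\alpha$ for each $g\in\mathcal H_0$. It is asymptotically unbiased if also $\liminf_n E_{n,h}\varphi_n\ge\alpha$ at each alternative. A member of either class is asymptotically optimal in that class if $\liminf_n E_{n,h}(\varphi_n-\psi_n)\ge0$ for every other member $\psi_n$ and every alternative $h$.

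**Proposition 1.** *Suppose Assumption 1(i) holds. For either class and any set of alternatives, an asymptotically optimal sequence exists if and only if the corresponding optimal test exists in the limit experiment.*

### 2.3. Characterization of optimal tests

**Theorem 1.** *Suppose Assumptions 1(i) and 2 hold, and fix $\alpha\in(0,1)$.*

*(i) If a $\delta$-optimal test exists for each $\delta$ in some sequence decreasing to zero, then the design has a fixed direction.*

*(ii) Suppose the direction is fixed and $\delta>0$. A test is $\delta$-optimal if and only if it is similar and, for some constant $k$, it almost surely equals one when $u-\delta J/2>k$ and zero when $u-\delta J/2<k$.*

*(iii) A test $\varphi$ is UMP if and only if the direction is fixed, $\varphi$ is similar, and there are constants $j,k$ such that, almost surely,*
$$\varphi>0\ \Rightarrow\ J\le j,\ u\ge k;\qquad\qquad \varphi<1\ \Rightarrow\ J\ge j,\ u\le k.\tag{2.3}$$

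The sufficiency statements follow from (2.1) and the Neyman–Pearson lemma, and do not need Assumption 2. The main content is part (i). It places no restriction on the path of the allocation, but it requires the final direction to be the same on almost every realization.

### 2.4. Optimality at every level

For a non-increasing function $\gamma:(0,\infty)\to[-\infty,\infty]$, let
$$\tau_\gamma=\inf\{t>0:B_t>\gamma(t)\}.$$
Infinite values of $\gamma$ allow for a minimum and a maximum sample size.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) A $\delta$-optimal test exists for every $\delta>0$ and every level if and only if the design is a score design.*

*(ii) A UMP test exists at every level if and only if the direction is fixed and, under $\mathbb P_0$, $(J,u)$ has the law of $(\tau_\gamma,B_{\tau_\gamma})$ for some non-increasing $\gamma$. The design is then a score design, and the UMP tests reject for large values of $u-J$.*

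By (2.2), part (i) is a converse to Proposition 1 of Adusumilli (2023). If the conclusion of that proposition holds, then $(J,u)$ is distributed as if the experiment had been stopped on the efficient score alone, possibly with randomization.

### 2.5. Necessity of stability

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. The following are equivalent:*

*(a) At every level there are asymptotically UMP tests against $\delta>0$ and against $\delta<0$.*

*(b) $Q_n^{-1}a$ converges in $P_{n,0}$-probability to a constant.*

*Under (b), the one-sided Wald tests are asymptotically UMP. Furthermore, a single asymptotically UMP test, at one level and on one side, already implies (b) in each of the following cases:*

1. *The conditional support of $u$ given $Q$ is almost surely unbounded in both directions.*
2. *$Q$ is diagonal with constant trace, and every coordinate of $a$ is non-zero.*

Case 1 covers experiments that end with a batch whose allocation is chosen before the batch is observed, and which samples an arm involved in the effect. Case 2 covers the treatment effect in two-armed experiments with a fixed horizon, however often the allocation is updated.

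## 3. Unbiased tests

### 3.1. Adaptive sampling

In classical problems, restricting attention to unbiased tests often produces an optimal test where none existed before. This does not happen for the usual bandit experiments.

Call a design *invariant* if, for all $g\in\mathcal H_0$ and all $h$, the law of $(Q,x+Qg)$ under $\mathbb P_h$ is $\mathbb P_{h+g}$. For a two-armed treatment effect, this holds when adding a constant to all outcomes changes neither sampling nor stopping. The two variances may differ. Say that a design has an *initial batch* if $\langle X\rangle_{t_0}$ is non-random and positive definite for some $t_0$.

**Theorem 3.** *Suppose Assumption 1 holds, $Q$ is bounded, and there is an initial batch. Suppose also that either*

*(a) the design is invariant, or*

*(b) there are two arms with equal variances and a fixed horizon. That is, $a=(1,-1)^\intercal$, $\langle X\rangle_t=\operatorname{diag}(q_1(t),q_2(t))$ with $q_1(t)+q_2(t)=t$, and the experiment ends at $t=1$.*

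*Then any test that is UMP unbiased against $\delta>0$ is UMP. In particular, the direction is fixed.*

### 3.2. Two-sided tests

We now test against $\delta\ne0$, starting with a sufficient condition.

**Proposition 2.** *Consider a score design with $\mathbb E_0e^{\epsilon J}<\infty$ for some $\epsilon>0$. Let $\varphi(J,u)$ satisfy $\mathbb E_0\varphi=\alpha$ and $\mathbb E_0[u\varphi]=0$. Suppose there are constants $c_-\le c_+$ and an affine function $l$ such that, almost surely,*
$$\varphi<1\ \Rightarrow\ u\in[c_-,c_+],\ J\ge l(u);\qquad \varphi>0\ \Rightarrow\ u\notin(c_-,c_+),\ J\le l(u).$$
*Then $\varphi$ is UMP unbiased against $\delta\neq0$.*

A score design is *symmetric* if $(J,u)$ and $(J,-u)$ have the same null law.

**Theorem 4.** *Suppose Assumption 1 holds. A symmetric score design admits a UMP unbiased test against $\delta\ne0$ at every level if and only if the stopping time in (2.2) is*
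$$\tau=\inf\{t>0:|B_t|>\gamma(t)\}$$
*for some non-increasing $\gamma:(0,\infty)\to[0,\infty]$. The optimal tests reject for large values of $|u|-J$.*

Taking $\gamma$ constant recovers the optimal test in Lemma 1 of Adusumilli (2023).

## 4. Applications

### 4.1. Boundary designs

Suppose sampling proportions are fixed. The experiment stops when the efficient score reaches a continuous, non-increasing boundary $\gamma$ with $\gamma(0)>0$, or else at time $T$. Theorem 2 gives a UMP test at every level. These tests follow the stagewise ordering (Siegmund, 1978): earlier crossings rank highest, and outcomes without a crossing rank below all crossings, in the order of $u$. The same ordering gives an optimal confidence bound.

**Proposition 3.** *Let $\alpha$ be at least the probability of crossing $\gamma$ under $\delta=0$. For every $\delta_0\in\mathbb R$, the stagewise test of $\delta=\delta_0$ against $\delta>\delta_0$ is UMP. Consequently, the stagewise lower confidence bound is uniformly most accurate among all lower bounds with coverage $1-\alpha$.*

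Next, suppose the experiment continues between a convex, non-decreasing lower boundary and a concave, non-increasing upper boundary, possibly with truncation. This includes converging lines and asymmetric horizontal boundaries. The continuation region is convex, and $u$ is monotone along its boundary. By the intermediate value theorem, some arc of the boundary has null probability $1-\alpha$ and conditional mean of $u$ equal to zero. The chord joining the ends of the arc serves as $l$ in Proposition 2. Accepting on this arc is therefore UMP unbiased.

### 4.2. Group sequential experiments

Let the analyses take place at times $t_1<\dots<t_m=T$, where $m\ge2$. The trial stops for efficacy at $t_i$ if the score is at least $\gamma_i$. The support of $(J,u)$ consists of the half-lines $\{t_i\}\times[\gamma_i,\infty)$ for $i<m$ and the line $\{T\}\times\mathbb R$.

Condition (2.3) forces $j=T$, and then $k\le\min_{i<m}\gamma_i$. Hence a UMP test exists if and only if
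$$\alpha\ \ge\ \mathbb P_0\Big(u\ge\min_{i<m}\gamma_i\Big).$$
At the level for which the trial was designed, with final critical value $\gamma_m$, this reads $\gamma_m\le\min_{i<m}\gamma_i$.

The O'Brien–Fleming boundary satisfies the condition with equality. Its test is therefore UMP among all level-$\alpha$ tests following that design, with no constraint on how size is spent. After a Pocock design, no UMP test exists at the design level. If the trial can also stop for futility below an interim threshold, (2.3) fails at every level. The two-sided O'Brien–Fleming test is UMP unbiased, by Proposition 2 with $l\equiv T$.

### 4.3. Bandit experiments

Consider a $K$-armed experiment with a fixed number of batches, a fixed first batch, and positive sampling probabilities. By Corollary 1, a UMP test for a linear combination of the means exists if and only if every arm in that combination has a non-random limiting sample size.

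For a single mean $h_1$, the direction is automatically fixed. By Theorem 2(i), best tests exist for all effect sizes and levels only if the null law of $(q_1,x_1)$ is free of the other means. This fails under two-armed Thompson sampling, where $q_1$ tends to its smallest or largest value as $h_2\to\pm\infty$.

Normality of the Wald statistic is not enough for optimality. Take two arms with equal variances, a balanced first batch, and a second batch that gives a fixed majority share to the leading arm. Then $J=q_1q_2/(q_1+q_2)$ is constant. The design is invariant, so $\mathbb E_0\ell_\delta(J,u)=1$ for all $\delta$ (see Appendix A.4), and the Wald statistic is exactly standard normal under the null. But $v$ takes two values. By Theorems 1 and 3, there is neither a UMP nor a UMP unbiased one-sided test at any level.

## 5. Conclusion

Uniformly optimal testing is compatible with adaptive stopping, provided the boundary does not recede from the null. It is incompatible with sampling rules that leave the least favorable direction random. After such rules, choosing a test requires either restricting the class of tests or weighting the alternatives, including the values of the nuisance parameters.

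The characterization for level-$\alpha$ tests covers every design satisfying our two assumptions. The results for unbiased tests are less complete. We have not classified asymmetric stopping rules, two-sided tests under adaptive sampling, or one-sided unbiased tests outside the two cases of Theorem 3.

## Appendix A. Proofs

Let $\Omega$ be the space of pairs $(Q,x)$ with $Q$ positive definite. For a test $\varphi$, let $\mathcal R$ and $\mathcal A$ be the supports in $\Omega$ of $\varphi\,d\mathbb P_0$ and $(1-\varphi)\,d\mathbb P_0$. Their union is the support of $\mathbb P_0$. All $\mathbb P_h$ are equivalent, and power functions are continuous by Scheffé's lemma. Put $w=a/|a|^2$, so that $a^\intercal w=1$.

### A.1. Proof of Proposition 1

Given tests $\varphi_n$, pass to a subsequence on which $(Q_n,x_n,\varphi_n)$ converges in law to some $(Q,x,\bar\varphi)$. By Le Cam's third lemma, the power converges at every $h$ to that of $\mathbb E_0[\bar\varphi\mid Q,x]$. This is the argument of Adusumilli (2023).

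Conversely, given a test $\psi$ in the limit experiment, choose continuous tests $\psi^k$ converging to $\psi$ almost surely. If $k_n\to\infty$ slowly enough, then $(Q_n,x_n,\psi^{k_n}(Q_n,x_n))$ converges in law to $(Q,x,\psi)$. The power of this sequence converges to that of $\psi$ at every $h$.

Thus a subsequential limit of an optimal sequence dominates every competing limit test. Likewise, a sequence matching an optimal limit test dominates every subsequential limit of its competitors. ∎

### A.2. Proof of Theorem 1

**Lemma 1.** *Fix $c<\infty$. There is $M<\infty$ such that, for every $\delta\in(0,c]$, every $\delta$-optimal test and every $g\in\mathcal H_0$, both $\mathcal R$ and $\mathcal A$ meet the compact set*
$$\mathcal T(g)=\{(Q,x):M^{-1}I\preceq Q\preceq MI,\ |x-Qg|\le M\}.$$

*Proof.* For every vector $e$,
$$\mathbb E_h\exp\{e^\intercal(x-Qh)-e^\intercal Qe/2\}=\mathbb E_0L_{h+e}=1.$$
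Apply Markov's inequality with $e$ equal to plus or minus each coordinate vector. Together with Assumption 2, this shows that $(Q,Q^{-1},x-Qh)$ is uniformly tight over $0\le a^\intercal h\le c$. We can therefore choose $M$ so that
$$\mathbb P_{g+\delta w}(\mathcal T(g))>\max(\alpha,1-\alpha)$$
for all $g\in\mathcal H_0$ and $0\le\delta\le c$. The claim follows because $\mathbb E_g(1-\varphi)\ge1-\alpha$ and, by comparison with the constant test, $\mathbb E_{g+\delta w}\varphi\ge\alpha$. ∎

Set $M_1=(1+M^2)|w|$.

**Lemma 2.** *Let $\varphi$ be $\delta$-optimal, where $0<\delta\le c$, and let $a^\intercal h=\delta$. There is a non-zero finite measure $\Lambda$ on $\{y:a^\intercal y=\delta\}$ such that*
$$\rho(Q,x):=\int\exp\{-y^\intercal(x-Qh)-y^\intercal Qy/2\}\,d\Lambda(y)$$
*is at most one on $\mathcal R$ and at least one on $\mathcal A$. Every $y$ in the support of $\Lambda$ satisfies $\mathbb E_{h-y}\varphi=\alpha$ and $|y|\le M_1\delta$. If the direction is fixed, the support is $\{\delta v\}$.*

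*Proof.* The integrand is $L_{h-y}/L_h$, and $h-y$ ranges over $\mathcal H_0$. The set of tests is convex and weak\* compact, so the minimax theorem gives
$$\mathbb E_h\varphi=\inf_\Lambda\big\{\alpha|\Lambda|+\mathbb E_h(1-\rho)^+\big\},$$
where $\Lambda$ ranges over finitely supported measures and $|\Lambda|$ is the total mass. A minimizing sequence $\Lambda_n$ has bounded mass, and
$$\int(\alpha-\mathbb E_{h-y}\varphi)\,d\Lambda_n(y)+\mathbb E_h\big[(1-\rho_n)^+-\varphi(1-\rho_n)\big]\to0.$$
Both integrands here are non-negative.

Pass to a subsequence with vague limit $\Lambda$. Since $Q$ is positive definite, the integrand defining $\rho$ vanishes as $|y|\to\infty$, so $\rho_n\to\rho$ pointwise. By Fatou's lemma, $(1-\rho)^+=\varphi(1-\rho)$ almost surely. As $\rho$ is continuous, this gives the inequalities on $\mathcal R$ and $\mathcal A$. In particular, $\Lambda\neq0$. The first term in the display, with continuity of the power function, gives $\mathbb E_{h-y}\varphi=\alpha$ on the support of $\Lambda$.

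Fix $e\in\mathcal H_0$. By Lemma 1, choose $(Q^n,x^n)\in\mathcal R\cap\mathcal T(ne)$, with $Q^n\to Q_e$ along a subsequence. Then $x^n-Q^nh=nQ^ne+O(1)$. If $y^\intercal Q_ee<0$ at some point of the support, then $\rho(Q^n,x^n)\to\infty$, which is impossible. Hence
$$y^\intercal Q_ee\ge0\quad\text{for all }y\in\operatorname{supp}\Lambda.\tag{A.1}$$

Given $y$ in the support, take $e=\delta w-y\in\mathcal H_0$. Then (A.1) yields
$$M^{-1}|e|^2\le e^\intercal Q_ee\le\delta w^\intercal Q_ee\le\delta M|w||e|,$$
so $|y|\le M_1\delta$. If the direction is fixed, then $v^\intercal Q_ee=0$ for all $e\in\mathcal H_0$. Taking $e=\delta v-y$ in (A.1) gives $e^\intercal Q_ee\le0$, so $y=\delta v$. ∎

**Proof of part (i).** Let $\varphi_n$ be $\delta_n$-optimal, with $c\ge\delta_n\downarrow0$ and supports $\mathcal R_n,\mathcal A_n$. Pass to a subsequence on which these closed sets converge in the Kuratowski sense. In this proof, $\mathcal R$ and $\mathcal A$ denote their limits. Thus each point of $\mathcal R$ is a limit of points of $\mathcal R_n$, every cluster point of such points lies in $\mathcal R$, and likewise for $\mathcal A$. The two limits cover the support of $\mathbb P_0$, and each meets every $\mathcal T(g)$.

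*Step 1: a linear score separates $\mathcal R$ and $\mathcal A$ at each null point.* Fix $g\in\mathcal H_0$ and apply Lemma 2 with $h=g+\delta_nw$. Let $b_n$ be the mean of $y/\delta_n$ under the normalized measure $\Lambda_n/|\Lambda_n|$, and put $k_n=\delta_n^{-1}\ln|\Lambda_n|$. Then $a^\intercal b_n=1$ and $|b_n|\le M_1$. By the bound on the support,
$$\delta_n^{-1}\ln\rho_n(Q,x)=k_n-b_n^\intercal(x-Qg)+O(\delta_n),$$
uniformly on compact subsets of $\Omega$. Evaluating at points of $\mathcal R_n\cap\mathcal T(g)$ and $\mathcal A_n\cap\mathcal T(g)$ shows that $|k_n|\le MM_1+o(1)$.

Taking limits along a further subsequence, we obtain $b(g)$ and $k(g)$ with $a^\intercal b(g)=1$ and
$$b(g)^\intercal(x-Qg)\ \ge\ k(g)\ \ge\ b(g)^\intercal(x'-Q'g)\tag{A.2}$$
for all $(Q,x)\in\mathcal R$ and $(Q',x')\in\mathcal A$. Both $b(g)$ and $k(g)$ are bounded uniformly in $g$. Let $\mathcal K$ be the closed convex hull of $\{b(g):g\in\mathcal H_0\}$. It is compact.

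*Step 2: two limits of (A.2).* Fix $e\in\mathcal H_0$. First send the observation to infinity. Choose points in $\mathcal R\cap\mathcal T(ne)$ and in $\mathcal A\cap\mathcal T(ne)$, and let $Q_e^+$ and $Q_e^-$ be cluster points of their matrices. Both are positive definite. Insert these points in (A.2) with $g$ fixed, divide by $n$, and take limits. By convexity and closure,
$$b^\intercal Q_e^+e\ge0\ge b^\intercal Q_e^-e\quad\text{for all }b\in\mathcal K.\tag{A.3}$$

Next send the parameter to infinity. Define
$$G(e)=\big\{b\in\mathcal K:\ b^\intercal Qe\le0\le b^\intercal Q'e\ \text{ for all }(Q,x)\in\mathcal R,\ (Q',x')\in\mathcal A\big\}.$$
Setting $g=ne$ in (A.2) and dividing by $n$ shows that $G(e)$ contains every cluster point of $b(ne)$. So $G$ has non-empty, compact, convex values, and its graph is closed.

The inequalities defining $G(e)$ extend to the limits $Q_e^\pm$. With (A.3), this gives $b^\intercal Q_e^\pm e=0$ for $b\in G(e)$. Hence
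$$(b'-b)^\intercal Q_e^+e\ \ge\ 0\ \ge\ (b'-b)^\intercal Q_e^-e\qquad\text{for all }b\in G(e),\ b'\in\mathcal K.\tag{A.4}$$

*Step 3: $\mathcal K$ is a single point.* Suppose not. Let $E\subseteq\mathcal H_0$ be the span of $\mathcal K-\mathcal K$, and let $\Pi$ be the orthogonal projection onto $E$. Interiors and boundaries below are relative to the affine hull of $\mathcal K$.

Let $e\in E$ be a unit vector and $b\in G(e)$. By (A.4), both $-\Pi Q_e^+e$ and $\Pi Q_e^-e$ are outward normals to $\mathcal K$ at $b$. Their inner products with $e$ are strictly negative and strictly positive, respectively. So $b$ is a boundary point with two distinct unit outward normals.

Choose an interior point $p$ of $\mathcal K$, and let $s$ be a boundary point nearest to $p$. A ball contained in $\mathcal K$ touches the boundary at $s$, so $s$ has only one unit outward normal. Therefore $s\notin G(e)$ for every unit vector $e\in E$.

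Define a correspondence on the closed unit ball $\mathcal B$ of $E$ by
$$\Psi(re)=r\,(G(e)-p)-(1-r)(s-p),\qquad 0\le r\le1,\ |e|=1.$$
It is bounded, has non-empty convex values, and has a closed graph. Apply Kakutani's theorem to
$$(z,f)\mapsto\big(\arg\max_{z'\in\mathcal B}f^\intercal z'\big)\times\Psi(z),$$
with $f$ ranging over a ball in $E$ that contains all values of $\Psi$. We obtain $z=re$ and $f\in\Psi(z)$ such that $z$ maximizes $f^\intercal z'$ over $\mathcal B$. There are two cases.

- If $f\ne0$, then $r=1$ and $f=|f|e=b-p$ for some $b\in G(e)$. Thus $(p-b)^\intercal Q_e^+e=-|f|\,e^\intercal Q_e^+e<0$, contradicting (A.4).
- If $f=0$, then $r(b-p)=(1-r)(s-p)$ for some $b\in G(e)$. Since $b\neq p$ and $s\neq p$, we have $0<r<1$. So the boundary points $b$ and $s$ lie on the same ray from the interior point $p$. This forces $b=s$, again a contradiction.

*Step 4.* Write $\mathcal K=\{b\}$. Then $b\in G(e)\cap G(-e)$ for every $e\in\mathcal H_0$, so $b^\intercal Qe=0$ throughout $\mathcal R\cup\mathcal A$. Thus $Qb$ is proportional to $a$. Since $a^\intercal b=1$, we conclude that $v=b$ almost surely.

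**Proof of part (ii).** Let $\varphi$ be $\delta$-optimal, and apply Lemma 2 with $h=g+\delta v$. The measure $\Lambda$ is a point mass at $\delta v$, so $\rho=|\Lambda|/\ell_\delta(J,u)$ and $\mathbb E_g\varphi=\alpha$. This gives the threshold form. Since $g\in\mathcal H_0$ is arbitrary, it also gives similarity.

Conversely, by (2.1) and the Neyman–Pearson lemma, a similar test of this form is most powerful against $h$ even for the simple null $h-\delta v$.

**Proof of part (iii).** If $\varphi$ is UMP, parts (i) and (ii) show that the direction is fixed and $\varphi$ is similar. They also give $u-\delta J/2\ge u'-\delta J'/2$ for all $\delta>0$, where unprimed values come from $\mathcal R$ and primed values from $\mathcal A$. Letting $\delta\to0$ and $\delta\to\infty$ gives $u\ge u'$ and $J\le J'$, which is (2.3). Conversely, (2.3) implies the threshold form in part (ii), with constant $k-\delta j/2$. ∎

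### A.3. Proofs of Theorem 2 and Corollary 1

Call a set $\Gamma\subset(0,\infty)\times\mathbb R$ *non-increasing* if $y\ge y'$ whenever $(t,y),(t',y')\in\Gamma$ and $t<t'$.

**Lemma 3.** *Let $(\tau,B)$ be as in (2.2), and let $f(y)$ be either $y$ or $|y|$. The support $\Gamma$ of $(\tau,f(B_\tau))$ is non-increasing if and only if $\tau=\inf\{t>0:f(B_t)>\gamma(t)\}$ almost surely, for some non-increasing $\gamma$. In that case one may take*
$$\gamma(t)=\inf\{y:(s,y)\in\Gamma,\ s<t\}.$$

*Proof.* A passage time of this form satisfies $\gamma(\tau+)\le f(B_\tau)\le\gamma(\tau-)$, so $\Gamma$ is non-increasing.

Conversely, let $(s,y)\in\Gamma$ and $t>s$. On $\{\tau>t\}$ we have $f(B_\tau)\le y$. The martingales $e^{B_t-t/2}$ and $\cosh(B_t)e^{-t/2}$, stopped at $\tau$, are uniformly integrable because their terminal values have mean one. Conditioning the appropriate one at time $t$ gives $f(B_t)\le y$ almost surely on $\{\tau>t\}$. Using countable dense sets and path continuity, we get $f(B_t)\le\gamma(t)$ for all $t<\tau$.

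By the strong Markov property, $f(B_t)>f(B_\tau)\ge\gamma(t)$ at times $t$ arbitrarily soon after $\tau$. ∎

**Proof of Theorem 2(i).** In a score design, the Neyman–Pearson test based on $\ell_\delta$, with constant randomization at ties, is similar. It is therefore $\delta$-optimal.

Conversely, Theorem 1 shows that the direction is fixed and that, for each $\delta>0$, the null laws of $\ell_\delta$ have a common quantile of every order. These laws therefore coincide. Hence $\mathbb E_g\exp(s\delta u-s\delta^2J/2)$ is finite and free of $g$ for $0<s<1$ and $\delta>0$. The pairs $(s\delta,-s\delta^2/2)$ fill an open set, so the joint laws of $(J,u)$ coincide.

**Proof of Theorem 2(ii).** Suppose UMP tests exist at every level. Suppose also that the support of $(J,u)$ contains $(t,y)$ and $(t',y')$ with $t<t'$ and $y<y'$. Take $r\in(y,y')$ and $\alpha=\mathbb P_0(u>r)\in(0,1)$. By (2.3), the UMP test at this level is a threshold test in $u$, so it equals $\mathbb I\{u>r\}$ almost surely. Then (2.3) requires $t'\le t$, a contradiction. So the support is non-increasing, and Lemma 3 applies.

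Conversely, suppose $(J,u)$ has the stated law. Its support is non-increasing and is the same under every $\mathbb P_g$. By Lemma 3, the support determines the law, so the design is a score design. On a non-increasing set, any threshold test in $u-J$ satisfies (2.3). ∎

**Proof of Corollary 1.** By Proposition 1 we may work in the limit experiment. Under (a), apply Theorem 2(ii) to $a$ and to $-a$. The direction is fixed, and any two support points with different values of $J$ have the same value of $u$. If $J$ were not constant, $u$ would thus be constant. Choosing $\delta\neq0$ with $\delta u\le0$ would then contradict $\mathbb E_0\ell_\delta=1$. So $Q^{-1}a=v/J$ is constant.

Under (b), $v$ and $J$ are constant. The identity $\mathbb E_g\ell_\delta=1$ gives $u\sim N(0,J)$ under every null point, so the Wald tests are UMP by Theorem 1(iii).

Finally, suppose a single UMP test exists, so that the direction is fixed. In case 1, almost every value of $J$ occurs both with $u>k$ and with $u<k$, and (2.3) gives $J=j$. In case 2, constant ratios $q_i/q_j$ and a constant trace make $Q$ constant. ∎

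### A.4. Proof of Theorem 3

Let $\varphi$ be UMP unbiased. By continuity of its power, it is similar. It dominates the Wald test based on the initial batch, so $\mathbb E_h\varphi\ge\alpha+c\min(\delta,1)$ for some $c>0$ and all $\delta>0$.

Since $Q$ is bounded, the Kullback–Leibler divergence between $\mathbb P_h$ and $\mathbb P_{h-\delta w}$ is $O(\delta^2)$, uniformly in $h$. By Pinsker's inequality, any similar test $\psi$ satisfies $\mathbb E_h\psi\ge\alpha-C\min(\delta,1)$. Hence $(1-\epsilon)\varphi+\epsilon\psi$ is unbiased for small $\epsilon>0$. It follows that $\varphi$ dominates every similar test.

*Case (a).* For $g\in\mathcal H_0$, the test $\varphi(Q,x+Qg)$ is unbiased and has power $\mathbb E_{h+g}\varphi$ at $h$. So the power of $\varphi$ depends only on $\delta$. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), some invariant test has the same power. We may therefore take $\varphi$ to be a function of the maximal invariant $(Q,u)$.

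Invariance gives $\mathbb E_0[L_g\mid Q,u]=1$ for $g\in\mathcal H_0$. So, given $(Q,u)$, the projection of $x$ on $\mathcal H_0$ is centered Gaussian under $\mathbb P_0$. Its covariance is the compression $Q_H$ of $Q$ to $\mathcal H_0$. By (2.1), under $\mathbb P_h$ the pair $(Q,u)$ has density $\ell_\delta$ relative to its null law, and the maximizer of $L_g$ over $\mathcal H_0$ is conditionally $N(h-\delta v,Q_H^{-1})$.

The initial batch bounds $Q_H^{-1}$. Adding Gaussian noise to this maximizer, we obtain a randomized statistic $Y\in\mathcal H_0$ that is conditionally $N(h-\delta v,\sigma^2I)$, for a constant $\sigma$.

Any test $\psi(Q,u,Y)$ with $\mathbb E_0\psi(Q,u,y)=\alpha$ for each fixed $y$ is similar. The test $\varphi$ belongs to this class and maximizes power in it at $h=w$. By the Neyman–Pearson lemma, for almost every $y\in\mathcal H_0$,
$$\ell_1(J,u)\,e^{-|y-w+v|^2/2\sigma^2}\ \ge\ \ell_1(J',u')\,e^{-|y-w+v'|^2/2\sigma^2},$$
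where unprimed values come from $\mathcal R$ and primed values from $\mathcal A$. By continuity this holds for all $y$. Sending $y$ to infinity along $v-v'$ shows that $v=v'$.

The design is thus a score design. Its $\delta$-optimal tests are similar, and $\varphi$ dominates them. So $\varphi$ is UMP.

*Case (b).* Write $h=(\eta+\delta/2,\eta-\delta/2)$, $S=x_1+x_2$, $D=x_1-x_2$ and $N=q_1-q_2$. Then
$$\ln L_h=\eta S-\eta^2/2+\tfrac\delta2(D-\eta N)-\delta^2/8.$$
By Lévy's theorem, $S$ is the value at time one of a Brownian motion under $\mathbb P_0$. It is complete and sufficient under the null, so the similar tests are those with $\mathbb E_0[\psi\mid S]=\alpha$.

Apply the Neyman–Pearson lemma conditionally on $S$, for each integer $\eta$. For almost every value of $S$, we get $D-\eta N\ge D'-\eta N'$ for all points in the conditional rejection and acceptance supports, respectively. Both supports are non-empty. Letting $\eta\to\pm\infty$ shows that $N=F(S)$ for some bounded function $F$.

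Now $|N-(q_1(t)-q_2(t))|\le1-t$. Let $F_i$ be the coefficients of $F$ in the normalized Hermite basis, and let $\mathcal F_t$ be the filtration of the experiment. Then
$$(1-t)^2\ \ge\ \mathbb E_0\operatorname{Var}(F(S)\mid\mathcal F_t)=\sum_{i\ge1}F_i^2(1-t^i)\ \ge\ (1-t)\operatorname{Var}F(S).$$
Letting $t\uparrow1$ shows that $N$, and hence $Q$, is constant. The Wald test is then UMP and similar, so $\varphi$ is UMP. ∎

### A.5. Proof of Proposition 2

In a score design, $(J,u)$ is sufficient on each line $\{g+\delta v:\delta\in\mathbb R\}$, and its law depends only on $\delta$. So a UMP unbiased test exists in the full experiment if and only if one exists in the experiment that observes $(J,u)$. An optimal test in the latter is optimal in the former. We work in this reduced experiment and write $\mathbb E_\delta$ for its expectations.

By the Cauchy–Schwarz inequality, $\mathbb E_0e^{\lambda u}\le(\mathbb E_0e^{2\lambda^2J})^{1/2}<\infty$ for small $|\lambda|$. We may therefore differentiate power functions at zero. Every unbiased test $\psi$, including the constant test, satisfies $\mathbb E_0\psi=\alpha$ and $\mathbb E_0[u\psi]=0$.

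Fix $\delta$. The function $y\mapsto\ell_\delta(l(y),y)$ is convex. Let $k(y)$ be its secant through $c_-$ and $c_+$, or its tangent if these coincide. Since $\ell_\delta$ decreases in its first argument, $\ell_\delta(J,u)\le k(u)$ where $\varphi<1$, and $\ell_\delta(J,u)\ge k(u)$ where $\varphi>0$. Hence
$$\mathbb E_\delta(\varphi-\psi)=\mathbb E_0\big[(\varphi-\psi)(\ell_\delta(J,u)-k(u))\big]\ge0 .$$
Taking $\psi\equiv\alpha$ shows that $\varphi$ is itself unbiased. ∎

### A.6. Proof of Theorem 4

*Sufficiency.* Since $\tau$ is finite, $\gamma$ is finite from some time onward, so $\tau$ has an exponential moment. By Lemma 3, the support of $(J,|u|)$ is non-increasing. A size-$\alpha$ threshold test in $|u|-J$ therefore satisfies Proposition 2, with $c_-=-c_+$ and $l$ constant.

*Necessity.* Work in the reduced experiment, and let $\varphi$ be UMP unbiased. Its reflection in $u$ is also UMP unbiased, so by averaging we may take $\varphi$ symmetric. Here $\mathcal R$, $\mathcal A$ and their union $\Gamma$ denote supports in the $(J,u)$-plane. Put $m_\delta(t,y)=\cosh(\delta y)e^{-\delta^2t/2}$.

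*Step 1: a lower bound on power.* Fix $s>0$. Let $\sigma$ be the minimum of $\tau$, $s$ and the first time at which $|B_t|=1$. The variable $Z=B_\sigma^2-\sigma$ is bounded and has null mean zero. By Itô's formula and Girsanov's theorem, averaging over the drifts $\pm\delta$,
$$\mathbb E_0[Z\,m_\delta(J,u)]=2\,\mathbb E_0\int_0^\sigma\delta B_t\sinh(\delta B_t)e^{-\delta^2t/2}\,dt\ \ge\ c_s\,\delta^2e^{-\delta^2s/2},$$
with $c_s>0$. For small $\epsilon>0$, the function $\alpha+\epsilon\,\mathbb E_0[Z\mid J,|u|]$ is a test. By symmetry, its power exceeds $\alpha$ by $\epsilon$ times the left side. It is thus unbiased, and
$$\mathbb E_\delta\varphi\ge\alpha+\epsilon c_s\,\delta^2e^{-\delta^2s/2}.\tag{A.5}$$

*Step 2: exchange inequalities.* Let $f$ be bounded and vanish outside a compact subset of $(0,\infty)\times\mathbb R$. Suppose that $\mathbb E_0f=\mathbb E_0[uf]=0$ and $0\le\varphi+f\le1$. If $s$ is smaller than every time in that compact set, then $|\mathbb E_\delta f|\le C\delta^2e^{-\delta^2s/2}$ for all $\delta$. By (A.5), $\varphi+\epsilon'f$ is unbiased for small $\epsilon'>0$. Optimality of $\varphi$ gives $\mathbb E_\delta f\le0$ for every $\delta$.

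Let $(t,y)\in\mathcal R$ and $(t',y')\in\mathcal A$. Take $f$ to remove rejection probability near $(t,\pm y)$ and add it near $(t',\pm y')$, symmetrically. Shrinking the neighborhoods gives
$$m_\delta(t,y)\ge m_\delta(t',y').\tag{A.6}$$
If $0\le y<y'$, we may instead remove probability only near $(t,y)$. It is then added near $(t',\pm y')$, with positive weights chosen so that $\mathbb E_0[uf]=0$. This gives
$$\ell_\delta(t,y)\ge\theta\,\ell_\delta(t',-y')+(1-\theta)\,\ell_\delta(t',y'),\qquad\theta=\frac{y'-y}{2y'}.\tag{A.7}$$

Letting $\delta\to\infty$ in (A.6) gives $t\le t'$. So at the level $\mathbb P_0(J\le r)$, the optimal test is $\mathbb I\{J\le r\}$. Since optimal tests exist at all levels, (A.6) and (A.7) apply to any two points of $\Gamma$ with $t<t'$.

*Step 3: the boundary cannot widen.* Suppose $(t,y),(t',y')\in\Gamma$ with $t<t'$ and $0\le y<y'$. By (A.6) with $\delta=1$, the points of $\Gamma$ with times in $(t,t']$ have $|u|\le\bar y$ for some constant $\bar y$. By (A.6) and the martingale property of $m_1(r,B_r)$, the variable $B_r$ is also bounded on $\{\tau>r\}$ for ea$r\in(t,t')$.

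Consequently, $\tau$ has positive probability of falling in any given open subinterval of $(t,t')$. Otherwise, the paths that survive to its left end would acquire an unbounded Gaussian increment before they could stop. By compactness, every time in $(t,t')$ is therefore the time of some point of $\Gamma$.

Let $\Delta=(t'-t)/n$. Choose points $(t+i\Delta,y_i)\in\Gamma$ with $y_i\ge0$, $y_0=y$ and $y_n=y'$. Put $c=(y+y')/2$. The increments of $\max(y_i,c)$ sum to $y'-c$, so some $i$ has
$$y_{i+1}>c,\qquad y_{i+1}-y_i\ge(y'-c)/n .$$
Apply (A.7) to this pair with $\delta=-c/\Delta$, and drop the last term. This yields
$$\frac{y'-c}{2n\bar y}\ \le\ \theta\ \le\ \exp\Big\{-\frac{c(y_i+y_{i+1})}{\Delta}+\frac{c^2}{2\Delta}\Big\}\ \le\ \exp\Big\{-\frac{c^2n}{2(t'-t)}\Big\},$$
which is false for large $n$. So the support of $(J,|u|)$ is non-increasing, and Lemma 3 completes the proof. ∎

### A.7. Proof of Proposition 3

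After recentering at $\delta_0$, the efficient score is $\tilde u=u-\delta_0J$. Under the new null, $W_t=B_t-\delta_0t$ is a Brownian motion.

If $\delta_0\ge0$, then $W$ is stopped at the non-increasing boundary $\gamma(t)-\delta_0t$ or at $T$. The stagewise test therefore satisfies (2.3).

If $\delta_0<0$, every outcome with a crossing has $\tilde u\ge\gamma(T)$. Moreover, since $W\ge B$, the event $\{\tilde u\ge\gamma(T)\}$ implies that $W$ crosses $\gamma$ by time $T$. Its null probability is thus at most $\alpha$. So the stagewise test is $\mathbb I\{\tilde u\ge k\}$ for some $k\le\gamma(T)$, and (2.3) holds with $j=T$.

In both cases the test is similar, and hence UMP by Theorem 1(iii).

For a given Brownian path, raising the drift moves the outcome up in the stagewise ordering. The rejected values of $\delta_0$ therefore form a half-line, whose endpoint is the stagewise lower bound. Any competing bound defines a level-$\alpha$ test of each $\delta_0$, so it is no more likely to exclude any value below the true effect. ∎
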